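# Minimum-Effort Powered Descent in a Circular Glide-Slope Cone: Arc Structure and a Universal Landing Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of minimum-effort soft landing inside a circular cone of half-angle $\gamma$ is determined for a 3D point mass with constant gravity and unbounded thrust acceleration. The initial position lies strictly inside the cone, the initial velocity is arbitrary, and the final time is prescribed or free. For every $\gamma$, the optimal trajectory meets the cone in at most two time intervals before touchdown, and the last one extends to touchdown. There is at most one interval if $\sin^2\gamma\le 21/50$. If $\gamma\ge45^\circ$, the first of two intervals is a single instant. For nonplanar motion, with a free final time or with $\tan\gamma>1/2$, every terminal constrained arc is an explicit transform of one analytic curve that depends only on $\gamma$. In these cases, computing the globally optimal command reduces to at most six scalar equations, and to three if $\sin^2\gamma\le21/50$.

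## Nomenclature

| Symbol | Meaning |
|---|---|
| $r,V,u,g$ | Position, velocity, thrust acceleration, and gravity |
| $K,K^*,\gamma$ | Cone, dual cone, and half-angle |
| $S$ | $5\sin^2\gamma$ |
| $t_f,t_{go},t_e$ | Final time, time-to-go, and touchdown time |
| $\sigma,x$ | Transformed time and position |
| $\rho,\theta,\omega,d$ | Radius, azimuth, azimuth rate, and clearance of $x$ |
| $\mu$ | Constraint multiplier |
| $\Gamma$ | Universal landing curve |
| $\dot{\square},\ \square',\ \square_\theta$ | Derivatives with respect to $t$, $\sigma$, and $\theta$ |

## I. Introduction

A lander must come to rest at its target without descending at too shallow an angle. The usual model of this requirement is a circular glide-slope cone with its apex at the target. Without the cone, E-guidance [1] minimizes the control effort [2]. Ground clearance has been added to such laws through waypoints [3] or through restrictions on the flight time [4].

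The cone itself is usually handled by numerical convex optimization [5], and less is known about the structure of the solutions. For bounded thrust, Ref. [6] established the throttle structure under a glide-slope constraint. Its bound on the number of contacts concerns an altitude constraint, whose normal is constant.

The closest work is that of Frenkel and Shaferman [7], who derived a minimum-effort law for an inverted pyramid. Their trajectory has an unconstrained arc, an arc on a face, and an arc on an edge. Each flat constraint gives a scalar problem of the type solved in Ref. [8], and the organizing principle is that a trajectory which reaches the constraint remains on it. Their argument for this principle applies when the unconstrained continuation is feasible. On a circular cone, that continuation is infeasible whenever the contact velocity has an azimuthal component.

This paper determines how much of that principle holds on the circular cone, for the same dynamics and cost and for any interior initial position. The optimal trajectory departs from the cone at most once, and it never departs if $\sin^2\gamma\le21/50$, that is, up to about $40.4^\circ$. The terminal constrained arcs are then classified. With a free final time, all nonplanar ones come from a single curve, which yields a finite-dimensional guidance law.

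A related classification was obtained by Kamm, Terpin, and D'Andrea [9] for rest-to-rest motion outside a ball, where the optimal motion is planar. The term "bridge" is borrowed from that work, which also uses the polynomial clearance of a cubic arc and a one-sided argument against accumulating contacts. The change of variables used below is the classical projective covariance of the fourth derivative [10].

Sections II and III give the model and the optimality conditions. Section IV states and proves the main results, Sec. V gives exact examples, and Sec. VI concludes. Two supporting proofs are in the Appendices.

## II. Models Derivation

With the origin at the landing point, the kinematics are

$$\dot r=V,\qquad \dot V=u+g,$$

where $g\neq0$ is constant. The $z$-axis points into the cone along its axis, which need not be vertical. The perpendicular plane is identified with $\mathbb C$, and

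$$K=\{(\xi,z):|\xi|\le z\tan\gamma\},\qquad 0<\gamma<90^\circ .$$

The dual cone $K^*=\{n:n\cdot x\ge0\ \text{for all }x\in K\}$ has half-angle $90^\circ-\gamma$. For $x=(\xi,z)$, write $h=z\tan\gamma$, and define

$$\langle x,\tilde x\rangle=h\tilde h-\operatorname{Re}(\bar\xi\tilde\xi),\qquad \xi\wedge\tilde\xi=\operatorname{Im}(\bar\xi\tilde\xi).$$

The form $\langle\cdot,\cdot\rangle$ is nonnegative on $K\times K$, and

$$\sin^2\gamma\;x\cdot\tilde x=h\tilde h-\sin^2\gamma\,\langle x,\tilde x\rangle. \tag{1}$$

Let $t_{go}=t_f-t$, and introduce

$$\sigma=1/t_{go}\in[\sigma_0,\infty),\qquad x(\sigma)=\sigma^3r(t),\qquad \sigma_0=1/t_f .$$

This transformation preserves the constraint. Differentiation gives

$$x'=\sigma\Big(V+\frac{3r}{t_{go}}\Big),\qquad \ddot r=\sigma x''-\frac{4V}{t_{go}}-\frac{6r}{t_{go}^2},\qquad x''''=\sigma^{-5}r^{(4)} . \tag{2}$$

## III. Optimization Problem Formulation

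Given $r(0)=r_0\in\operatorname{int}K$ and $V(0)=V_0$, the problem is to minimize

$$\mathcal J=\frac12\int_0^{t_f}|u|^2dt\quad\text{subject to}\quad r(t)\in K,\quad r(t_f)=V(t_f)=0 .$$

The boundary conditions imply

$$\mathcal J=F+g\cdot V_0+\tfrac12|g|^2t_f,\qquad F=\frac12\int_0^{t_f}|\ddot r|^2dt. \tag{3}$$

Multiplying $r_0+tV_0$ by a cutoff gives a feasible trajectory. For each $t_f$, the feasible set is closed and convex in $H^2$, and $F$ is coercive and strictly convex on it. Hence the optimal trajectory exists and is unique.

**Lemma 1.** *A curve $x$ with the prescribed initial data corresponds to the optimal trajectory if and only if $x\in C^2$, $x'''$ is locally of bounded variation, and*

$$x\in K,\qquad dx'''\ \text{is a }K^*\text{-valued measure},\qquad x\cdot dx'''=0,\qquad x'\ \text{is bounded}. \tag{4}$$

*In that case $x''\in K^*$, $-x'''\in K^*$, and $|x'|$ is nonincreasing. As $\sigma\to\infty$, one has $\sigma x''\to0$, $\sigma^2x'''\to0$, and $x'\to a$ for some $a\in K$. Moreover,*

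$$\Phi[x]:=2|x'|^2-3x\cdot x''=2|a|^2,\qquad L[x]:=\xi\wedge\xi'''-\xi'\wedge\xi''=0. \tag{5}$$

The proof is in Appendix A.

If $x$ reaches the apex, then $x'=0$ there, and $x$ stays there because $|x'|$ is nonincreasing. Let $t_e\le t_f$ be the first time at which $r=0$, and let $\sigma_e\le\infty$ be the corresponding value of $\sigma$. The *contact set* is

$$\mathcal C=\{t<t_e:r(t)\in\partial K\}.$$

A *constrained arc* is an interval of positive length in $\mathcal C$. A *bridge* is an open interval disjoint from $\mathcal C$ with both endpoints in $\mathcal C$. The same terms are used in the variable $\sigma$. Before $\sigma_e$, Eq. (4) gives

$$\xi''''=-(\xi/h)\,\mu,\qquad h''''=\tan^2\gamma\;\mu, \tag{6}$$

where $\mu\ge0$ is a measure supported on the contacts. In particular, $x$ is cubic on each bridge and tangent to the cone at both ends.

The data are called *planar* if $r_0$, $V_0$, and the cone axis lie in one plane. By reflection and uniqueness, the optimal trajectory then stays in that plane.

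## IV. Guidance Law Derivation

The two main results concern the problem of Sec. III. The final time is either prescribed or optimal. An optimal final time exists by Proposition 1 in Sec. IV.G.

**Theorem 1 (Arc structure).** *For every $\gamma$, every $r_0\in\operatorname{int}K$, and every $V_0$, the contact set is one of*

$$\varnothing,\qquad [t_3,t_e),\qquad [t_1,t_2]\cup[t_3,t_e),\qquad\text{with } 0<t_1\le t_2<t_3<t_e .$$

*Furthermore:*

1. *If $\sin^2\gamma\le21/50$, the third form does not occur.*
2. *If $\gamma\ge45^\circ$, then $t_1=t_2$ in the third form.*
3. *For every $\gamma>45^\circ$, the third form occurs for some initial state and prescribed final time.*

**Theorem 2 (Universal landing curve).** *For each $\gamma$ there is an analytic curve $\Gamma(\tau)=(\rho e^{i\theta},\rho\cot\gamma)$, given for large $\tau$ by convergent series*

$$\rho=\tau+\frac{S}{10\tau}+O(\tau^{-3}),\qquad \theta=-\frac1\tau+\frac{6S-5}{75\tau^3}+O(\tau^{-5}), \tag{7}$$

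*with the following property. Suppose that the data are nonplanar, that $\mathcal C\ne\varnothing$, and that either $t_f$ is optimal or $\tan\gamma>1/2$. Then $t_e=t_f$ and*

$$r(t)=c_1\,t_{go}^3\;\mathcal O\,\Gamma(c_2/t_{go}+c_3),\qquad t_3\le t<t_f, \tag{8}$$

*where $c_1,c_2>0$, $c_3\in\mathbb R$, and $\mathcal O$ is an orthogonal map fixing the cone axis pointwise.*

The terminal arcs in the remaining cases are described in Sec. IV.E.

### A. Unconstrained Arcs and the Azimuth

**Lemma 2.** *For nonplanar data, $\xi\wedge\xi'\neq0$ on $[\sigma_0,\sigma_e)$. The azimuth changes by less than $\pi$ across any bridge.*

*Proof.* Let $f$ be the component of $\xi$ along any fixed direction, so that $f''''=-f\mu/h$. The function $E=ff'''-f'f''$ satisfies

$$dE=-f^2\mu/h-(f'')^2d\sigma .$$

It tends to zero at $\sigma_e$ by Lemma 1, so $E\ge0$.

If $\xi\wedge\xi'$ vanishes at some point, then $f=f'=0$ there for some direction. Then $E=0$, so $f$ vanishes afterward. By uniqueness for the linear equation, $f$ vanishes identically, and the data are planar. Thus $\xi\wedge\xi'\ne0$, and all zeros of every $f$ before $\sigma_e$ are simple.

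Consider such a zero, with the sign chosen so that $f'<0$. Since $E\geq0$, one has $f''\ge0$ there. Also, $f'''$ is continuous there. Suppose that $f'''>0$. As long as $f<0$, the measure $f''''$ is nonnegative, so $f''$ is positive and increasing. This cannot persist until $\sigma_e$, where $f''\to0$. At the next zero, however, $f'>0$ and $f''>0$, which contradicts $E\ge0$.

Therefore $f'<0$, $f''\ge0$, and $f'''\le0$ at the zero. A cubic with these signs has no earlier zero. Each $f$ thus vanishes at most once on the closure of a bridge, which proves the second claim. ∎

### B. Cone-Constrained Arc

For nonplanar data, write $\xi=\rho e^{i\theta}$ and reflect if necessary so that $\omega=\theta'>0$. Define

$$y=\frac{\rho'}{3\rho\omega},\quad A=\frac{\omega'}{\omega^2}+2y,\quad U=\frac{\rho''}{\rho\omega^2}-6y^2,\quad Z=\frac{\rho'''}{\rho\omega^3}-3yU-6y^3 .$$

These definitions give $(\ln\rho)_\theta=3y$, $(\ln\omega)_\theta=A-2y$, and

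$$y_\theta=\tfrac13U+y^2-Ay,\qquad U_\theta=Z-2AU,\qquad Z_\theta=\frac{\rho''''}{\rho\omega^4}-U^2-3AZ. \tag{9}$$

With $p=\rho'/\rho$, the identity $L=0$ reads

$$\omega''+2p\omega'+4\omega p'+2\omega(p^2-\omega^2)=0,\qquad\text{or}\qquad A_\theta=2-2A^2-\tfrac{10}3U. \tag{10}$$

The radial component of $\xi''''$ is

$$\rho''''-6\omega^2\rho''-12\omega\omega'\rho'-(3\omega'^2+4\omega\omega''-\omega^4)\rho .$$

Eliminating $\omega''$ and using Eq. (6) yields, for the clearance $d=h-\rho$,

$$\rho''''=\rho\omega^4R-\mu,\qquad d''''=\sec^2\gamma\;\mu-\rho\omega^4R,\qquad R:=3A^2+7-10U. \tag{11}$$

Equations (9)–(11) hold both on and off the cone.

On a constrained arc, $d=0$. Hence $\mu=\cos^2\gamma\,\rho\omega^4R$ and $\rho''''=(S/5)\rho\omega^4R$. Set

$$\varepsilon=\frac{2|a|^2\sin^2\gamma}{\rho^2\omega^2},\qquad B=S-\tfrac95+\tfrac95A^2 .$$

The first identity in Eq. (5) becomes $3U=S-\varepsilon$. The reduced dynamics are therefore

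$$A_\theta=\tfrac{10}9(\varepsilon-B),\qquad y_\theta=\tfrac19(S-\varepsilon)+y^2-Ay,\qquad \varepsilon_\theta=-2\varepsilon(A+y). \tag{12}$$

The last two relations in Eq. (9) give, in turn,

$$Z=\tfrac23(SA+\varepsilon y),\qquad D:=\varepsilon^2-2S\varepsilon+SB-18\varepsilon y^2=0. \tag{13}$$

Conversely, Eq. (12) implies $D_\theta=-4AD$. Each of its solutions with $D=0$ gives a solution of Eq. (6) on the cone by quadratures, with $\mu\ge0$ wherever $R\ge0$.

### C. Switching Points Conditions

Departures from a constrained arc and returns to it are distinguished by the sign of

$$G=\varepsilon y+AB .$$

**Lemma 3.** *Let the data be nonplanar.*

1. *If $S\le21/10$, there is no bridge.*
2. *If $\gamma<45^\circ$, two bridges cannot share an endpoint.*
3. *If $\gamma<45^\circ$, then $G>0$ where a constrained arc ends and a bridge begins, and $G<0$ where a bridge ends and a constrained arc begins.*

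The proof is algebraic and is given in Appendix B.

**Lemma 4.** *Let the data be nonplanar and $21/10<S<5/2$. On a constrained arc, $G=0$ implies $G_\theta<0$.*

*Proof.* Here $B>0$, so $D=0$ forces $\varepsilon>0$. Since $x''\in K^*$, one has $\rho''=h''\ge0$. By Eq. (13),

$$0\le U+6y^2=\frac{S(B-\varepsilon)}{3\varepsilon}.$$

Thus $\phi=\varepsilon/B\in(0,1]$. When $\varepsilon y=-AB$, Eqs. (13) and (12) give

$$S(1-\phi)^2-1.8\phi^2=A^2\big(18/\phi-1.8\phi^2\big),$$

$$18G_\theta/B=\big[S(4\phi-1)-(S-1.8)(3\phi^2-20\phi+20)\big]+A^2(108\phi-54-5.4\phi^2).$$

The first relation implies $\phi<0.55$. If $\phi\ge0.5$, it also implies $A^2<0.175/32<0.006$.

The bracket in the second relation increases with $\phi$, and its value at $0.55$ is $17.8335-8.7075S<-0.45$. The last term is nonpositive for $\phi\le0.5$ and is less than $0.04$ otherwise. ∎

### D. Departures from the Constraint: Proof of Theorem 1

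**Step 1: Wide cones, $\gamma\ge45^\circ$.** Here $K^*\subset K$. Let $(\sigma_1,\sigma_2)$ be a bridge, let $c$ be its cubic extended to all $\sigma$, and put $Q=\langle c,c\rangle$. By Lemma 1, $-c'''\in K$ and $c''(\sigma)\in K$ for all $\sigma\le\sigma_2$. Therefore

$$Q^{(5)}=20\langle c'',c'''\rangle\le0\qquad(\sigma\le\sigma_2).$$

Write $Q=(\sigma-\sigma_1)^2(\sigma-\sigma_2)^2q(\sigma)$. The derivative $q'(\sigma)$ is the divided difference $Q[\sigma_1,\sigma_1,\sigma_2,\sigma_2,\sigma,\sigma]$, so it is nonpositive for $\sigma\le\sigma_2$. Since $q>0$ on the bridge, $Q>0$ for all $\sigma<\sigma_1$. By continuity, $c(\sigma)\in\operatorname{int}K$ there. It follows that

$$x(\sigma)=c(\sigma)+\frac16\int_{(\sigma,\sigma_1]}(s-\sigma)^3\,dx'''(s)\in\operatorname{int}K+K^*\subset\operatorname{int}K$$

for $\sigma<\sigma_1$. Every bridge thus begins at the first contact. Hence there is at most one bridge, and it begins at an isolated contact.

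**Step 2: Planar data, $\gamma<45^\circ$.** In this case the solution has the form used in Ref. [7]. Let $n_1,n_2$ be the inward unit normals of the planar section of $K$, and let $e_1$ be the unit generator orthogonal to $n_1$. Then

$$\sin2\gamma\;e_1=n_2+\cos2\gamma\;n_1 . \tag{14}$$

Number the normals so that the initial ratio $(n_i\cdot x')/(n_i\cdot x)$ is smallest for $i=1$. By Eq. (14), the corresponding ratio for $e_1$ is no smaller. With $\tau=\sigma-\sigma_0$, define each of the coordinates $f=n_1\cdot x$ and $f=e_1\cdot x$ by

$$f=f_0\Big(1+\frac{f_0'\tau}{3f_0}\Big)_+^3\quad\text{if }f_0'<0,\qquad f=f_0+f_0'\tau\quad\text{otherwise}.$$

The quotient $f/f_0$ is nondecreasing in $f_0'/f_0$. Hence $n_2\cdot x$ is at least a positive multiple of $n_1\cdot x$.

A jump of $x'''$ along $n_1$ occurs only where $n_1\cdot x=0$. A jump along $e_1\in K^*$ occurs only at the apex. Both are nonnegative, so Eq. (4) holds. The zero set of $n_1\cdot x$ is empty or a half-line, and there is no bridge.

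**Step 3: Nonplanar data, $\gamma<45^\circ$.** By Lemma 3, only $21/10<S<5/2$ needs attention.

First, bridges cannot accumulate at a point $\sigma_*<\sigma_e$. Suppose that they accumulate from one side. On each bridge, $d>0$ inside and $d=d'=0$ at both ends. Thus $d''$ takes positive, negative, and positive values, in that order.

If $R\ge0$ on a one-sided neighborhood of $\sigma_*$, Eq. (11) makes $d''$ concave on each bridge there, which is impossible. If $R\le0$ on such a neighborhood, $d''$ is convex across two bridges, which is also impossible. So $R$ changes sign infinitely often. Consequently, both $R$ and

$$R_\theta=12A(1-A^2)-10Z,$$

which has bounded variation, have one-sided limit zero at $\sigma_*$. Equations (9)–(11) give, in the sense of measures,

$$R_{\theta\theta}\ge(12-36A^2)A_\theta-10R+10U^2+30AZ .$$

At $R=R_\theta=0$, the right-hand side equals $\frac9{10}(1+9A^2)^2>0$. Hence $R$ is strictly convex in $\theta$ on a one-sided neighborhood, which contradicts its sign changes.

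If there were two bridges, there would therefore be two consecutive ones. By Lemma 3, they would be joined by a constrained arc that begins with $G<0$ and ends with $G>0$. Lemma 4 excludes this.

**Step 4: There is no last contact before touchdown.** After a last contact, $x$ would be cubic up to $\sigma_e$. If $\sigma_e=\infty$, it would be affine, because $x'$ is bounded. It would then lie in a tangent plane of $K$, and hence on a generator. If $\sigma_e<\infty$, then $x=x'=x''=0$ at $\sigma_e$, so the cubic would again lie on a generator. In both cases the contact would persist.

Steps 1–4 prove the three forms and statements 1 and 2. Statement 3 is proved by the example in Sec. V.A. ∎

### E. Terminal Arc: Proof of Theorem 2

Let the data be nonplanar and $\mathcal C\neq\varnothing$. By Theorem 1, the trajectory ends with a constrained arc.

**Case $a\ne0$.** Here $\sigma_e=\infty$. Both $x'$ and $x/\sigma$ tend to $a\in\partial K$, so $\rho'\to|a|\sin\gamma$ and $\rho\omega\to0$. Put

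$$\eta=\varepsilon^{-1/2},\qquad \alpha=A\eta,\qquad \beta=y\eta,\qquad d\vartheta=d\theta/\eta .$$

Then $\eta\to0$ and $\beta\to\beta_*=1/\sqrt{18}$. Also $\vartheta\to\infty$, since $d\vartheta$ is a constant multiple of $d\sigma/\rho$. Equations (12) and (13) become

$$\eta_\vartheta=\eta(\alpha+\beta),\qquad \alpha_\vartheta=\tfrac{10}9+\alpha\beta-\alpha^2-\tfrac{10}9\big(S-\tfrac95\big)\eta^2, \tag{15}$$

$$18\beta^2=1-2S\eta^2+S\big(S-\tfrac95\big)\eta^4+\tfrac95S\alpha^2\eta^2 .$$

In particular,

$$\alpha_\vartheta=-(\alpha-5\beta_*)(\alpha+4\beta_*)+o(1)(1+|\alpha|).$$

If $\alpha$ lay a fixed distance below $-4\beta_*$ at a sufficiently late time, it would blow up at a finite $\vartheta$. If it lay a fixed distance above, it would converge to $5\beta_*$, and $\eta$ would eventually increase. Hence $\alpha\to-4\beta_*$.

Near $(\eta,\alpha)=(0,-4\beta_*)$, Eq. (15) is an analytic planar system with eigenvalues $-3\beta_*$ and $9\beta_*$. The stable-manifold theorem [11, Ch. 13] states that such a saddle has an analytic stable curve, which contains a tail of every orbit converging to the saddle. This curve is a graph $\alpha(\eta)$, and it is even by symmetry. Exactly one converging orbit therefore lies in $\eta>0$.

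Recovering $\rho,\theta,\omega$, and $\sigma$ from this orbit introduces four constants: a length scale, a rotation, a time scale, and a time shift. This proves Eq. (8).

Along the orbit,

$$\frac{d\ln\rho}{d\ln\eta}=\frac{3\beta}{\alpha+\beta}=-1+O(\eta^2),\qquad \frac{d\theta}{d\eta}=\frac1{\alpha+\beta},\qquad d\sigma\propto\frac{\rho\,d\theta}{\eta}.$$

With suitable integration constants, $\eta\rho$, $\theta/\eta$, and $\eta\sigma$ are thus even analytic functions of $\eta$ that do not vanish at zero. After rescaling, $\rho/\tau$ and $\tau\theta$ are analytic in $\tau^{-2}$, with limits $1$ and $-1$. Substitution into Eqs. (5) and (10) gives Eq. (7).

Since $R>0$ for small $\eta$, this curve satisfies Eq. (4) for large $\tau$. The curve $\Gamma$ is its maximal backward continuation with $R\ge0$.

**Case $a=0$.** Here $\varepsilon=0$, so Eq. (13) gives $A^2=1-5S/9$, a constant. For $f=\rho^{-1/3}$, Eq. (12) gives

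$$f_{\theta\theta}+Af_\theta+\tfrac19Sf=0,\qquad d\sigma\propto f^{-2}e^{-A\theta}d\theta. \tag{16}$$

If $\theta$ were bounded, then $\rho$ would be bounded away from zero. It is also bounded above, because $h$ is convex and $h'\to0$. Then $\sigma_e$ would be finite with $\rho(\sigma_e)>0$, a contradiction. So $\theta\to\infty$, and positivity of $f$ requires $A^2\ge4S/9$. This is equivalent to $\tan\gamma\le1/2$.

Proposition 1 below shows that $a\neq0$ at an optimal final time. The case $a=0$ is therefore excluded by either hypothesis of Theorem 2. ∎

This also classifies the remaining terminal arcs. For planar data, the arc follows a generator. For nonplanar data with a prescribed final time and $\tan\gamma\le1/2$, it is given either by Eq. (8) or by the elementary Eq. (16).

### F. The Combined Guidance Law

Equation (4) is invariant under shifts of $\sigma$ and positive scalings of $\sigma$ and $x$. Let $N(r,w)$ be the initial value of $x''$ for its solution with initial data $(r,w)$. By Eq. (2), the optimal feedback is

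$$u^*=-g-\frac{6r}{t_{go}^2}-\frac{4V}{t_{go}}+N(r,w),\qquad w=V+\frac{3r}{t_{go}} . \tag{17}$$

The first three terms are E-guidance. The correction $N$ vanishes exactly when $x$ is affine, that is, when $w\in K$.

Under the hypotheses of Theorem 2, $N$ is computed from $\Gamma$ as follows. Let $n$ denote the inward normal to the cone. Set $c=\Gamma$ for $\tau\ge\tau_3$, and

$$c(\tau)=\sum_{j=0}^3\frac{\Gamma^{(j)}(\tau_3)}{j!}(\tau-\tau_3)^j+m\,(\tau_3-\tau)^3\,n(\tau_3),\qquad\tau\le\tau_3 . \tag{18}$$

At some $\tau_0$, require $\mathcal Oc$ and $\mathcal Oc'$ to have the directions of $r$ and $w$. Eliminating $\mathcal O$ leaves three scalar conditions: two polar angles and the magnitude of the azimuth difference. Theorem 1 leaves three constructions.

1. **No departure.** The three conditions are solved for $(\tau_3,m,\tau_0)$.
2. **An earlier isolated contact.** Also require $d=d'=0$ at some $\tau_2<\tau_3$, and add $\tilde m(\tau_2-\tau)_+^3n(\tau_2)$ to $c$. This gives five equations in five unknowns.
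3. **An earlier constrained arc.** Require $d=d'=d''=0$ at $\tau_2$, and apply the normal jump of $c'''$ that cancels $d'''$. Follow the dynamics of Sec. IV.B back to $\tau_1$, and continue as in Eq. (18) with a coefficient $\tilde m$. This gives six equations in six unknowns.

Only construction 1 is needed if $\sin^2\gamma\le21/50$. Only constructions 1 and 2 are needed if $\gamma\ge45^\circ$.

By Theorems 1 and 2, one of these systems has a solution with $c\in K$ and a nonnegative multiplier on $[\tau_0,\infty)$. By Lemma 1, every such solution gives the global optimum for the given $t_f$. The correction is then

$$N(r,w)=\frac{|w|^2\,|c(\tau_0)|}{|r|\,|c'(\tau_0)|^2}\;\mathcal O\,c''(\tau_0).$$

### G. Optimal Final Time

**Proposition 1.** *The optimal cost is differentiable in $t_f$, with*

$$\frac{d\mathcal J}{dt_f}=\frac12|g|^2-2|a|^2 .$$

*An optimal final time exists, and $|a|=|g|/2$ at every such time. The smallest optimal final time is no larger than any optimal final time of the unconstrained problem.*

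*Proof.* The optimal value $F(t_f,V_0)$ is convex in $V_0$. Since $r_0$ is interior, a change $\delta V$ can be absorbed by a variation supported near $t=0$. This changes $F$ by at most $-\ddot r(0)\cdot\delta V+O(|\delta V|^2)$. Hence $F$ is differentiable in $V_0$, with gradient $-\ddot r(0)$.

Rescaling time gives $F(t_f,V_0)=t_f^{-3}F(1,t_fV_0)$. Integration by parts gives $2F=(r\cdot r^{(3)}-V\cdot\ddot r)(0)$. Therefore

$$t_f\frac{\partial F}{\partial t_f}=-3F-V_0\cdot\ddot r(0)=\frac12\frac{d}{dt}\big(2|V|^2-3r\cdot\ddot r\big)\Big|_{t=0}.$$

In physical variables, Eq. (5) reads $2|V|^2-3r\cdot\ddot r=2|a|^2t_{go}^2$. Together with Eq. (3), this proves the derivative formula. The cost diverges as $t_f\to0$ and as $t_f\to\infty$, so a minimizer exists.

Without the constraint, $x$ is affine and the same formula holds with $a=x'(\sigma_0)$. With the constraint, $|a|\le|x'(\sigma_0)|$. The constrained cost minus the unconstrained cost is thus nondecreasing in $t_f$, which proves the last claim. ∎

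The last claim is the counterpart, for the cone, of the final-time ordering in Ref. [7].

## V. Performance Analysis

### A. An Exact Trajectory That Departs from the Cone

Let $\gamma>45^\circ$, take $n_1,n_2,e_1$ as in Eq. (14), and put $\kappa=n_1\cdot n_2=-\cos2\gamma>0$. For $\tau\ge-2$, where $\tau$ is a shift of $\sigma$, define

$$x(\tau)=\frac{\kappa(2+3\tau)}{\sin2\gamma}\,e_1+(-\tau)_+^3\,n_1+(-1-\tau)_+^3\,n_2 .$$

For $\tau\le0$,

$$n_1\cdot x=(-\tau)^3+\kappa(-1-\tau)_+^3,\qquad n_2\cdot x=\kappa(\tau+1)^2(2-\tau)+(-1-\tau)_+^3 .$$

For $\tau\ge0$, the curve follows the generator $e_1$. It starts inside $K$, has contact set $\{-1\}\cup[0,\infty)$, and satisfies Eq. (4). The optimal lander therefore touches one side of the cone, crosses the interior, and lands along the opposite side. This proves statement 3 of Theorem 1.

### B. Comparison with a Pyramid

For every $\gamma$, Eq. (18) with $m>0$ and $\tau_0$ slightly below $\tau_3$ gives a nonplanar optimal trajectory that starts in the interior and reaches the cone. By Lemma 2 and Theorem 1, every nonplanar optimal trajectory with $\mathcal C\ne\varnothing$ sweeps an interval of azimuths on the cone. No pyramid contained in $K$ contains such an arc. By uniqueness, replacing the cone with an inscribed pyramid then strictly increases the cost at the same final time, however many faces are used.

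## VI. Conclusions

For a point mass with constant gravity and unbounded thrust acceleration that starts strictly inside a circular cone, the minimum-effort landing departs from the cone at most once. If it reaches the cone before touchdown, it ends on a constrained arc. For nonplanar motion with a free final time, that arc is a transform of one curve that depends only on the half-angle. The optimal command is then E-guidance plus a correction determined by at most six scalar equations.

Departure is impossible for $\sin^2\gamma\le21/50$ and occurs, with a prescribed final time, for every $\gamma>45^\circ$. Between these angles the bound of one departure holds, but the exact angle at which departures first appear is not determined here. It is also not determined whether the first contact interval can have positive length in that range.

## Appendix A: Proof of Lemma 1

Let $r$ be optimal. For $k\in K$ and a test function $\psi\ge0$, the trajectory $r+\psi k$ is feasible. Hence $k\cdot r^{(4)}$ is a nonnegative distribution, and $r^{(4)}$ is a locally finite $K^*$-valued measure. The variations $(1\pm\psi)r$, with $\psi$ small, give $r\cdot r^{(4)}=0$. By Eq. (2), the first three conditions in Eq. (4) hold. The Cauchy–Schwarz inequality gives $V=o(t_{go}^{1/2})$ and $r=o(t_{go}^{3/2})$, so $x'=o(\sigma^{1/2})$.

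Now assume only those three conditions and $x'=o(\sigma^{1/2})$. For $k\in K$, the function $k\cdot x''$ is convex. By the mean value theorem, it tends to zero along a sequence. It is therefore nonnegative and nonincreasing, so $x''\in K^*$ and $-x'''\in K^*$.

If $n\in K^*$ and $n\cdot x=0$ at an interior time, then $n\cdot x$ has a minimum there. Thus $x'\cdot dx'''=0$. Differentiating $\Phi$ gives

$$\Phi'=x'\cdot x''-3x\cdot x''',\qquad \Phi''=|x''|^2-2x'\cdot x''',\qquad\Phi'''=0 .$$

Since $\Phi=5|x'|^2-3(x\cdot x')'$, its primitive is $o(\sigma^2)$. So $\Phi$ is constant, and

$$x'\cdot x''=3x\cdot x'''\le0 .$$

Hence $|x'|$ is nonincreasing and bounded. Each $k\cdot x''$ is then integrable, monotone, and convex. This gives $x'\to a=\lim x/\sigma\in K$, $\sigma x''\to0$, and $\sigma^2x'''\to0$. In particular, $\Phi=2|a|^2$.

Also $dL=\xi\wedge d\xi'''=0$, by Eq. (6) away from the apex and trivially at the apex. The limit of $L$ is zero, which completes Eq. (5).

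Conversely, let $x$ satisfy Eq. (4). The limits just proved give

$$\ddot r=\sigma x''-4x'+6x/\sigma\to2a,\qquad r^{(3)}=\sigma^3x'''-3\sigma^2x''+6\sigma x'-6x=O(\sigma),$$

together with $r\to0$ and $V\to0$. Thus $r$ is feasible. For any other feasible trajectory $r+\psi$, one has $\psi=o(t_{go}^{3/2})$ and $\dot\psi\to0$. The boundary terms therefore vanish in

$$\int_0^{t_f}\ddot r\cdot\ddot\psi\,dt=\lim_{t\to t_f}\int_0^t(r+\psi)\cdot dr^{(3)}\ge0 .$$

This proves global optimality. ∎

## Appendix B: Proof of Lemma 3

### A. Normal Form at a Contact

Shift, scale, and rotate so that a contact occurs at $\sigma=0$, with $\rho=\omega=1$ and $\theta=0$. Let $\delta=d''(0)\ge0$. For the Taylor cubic $\tilde x$ on either side of the contact, define

$$\hat x(v)=\sigma^{-3}\tilde x(\sigma),\qquad v=y+1/\sigma,$$

where $y$ is evaluated at the contact. This is a cubic in $v$. Direct differentiation gives

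$$L[\hat x]=0,\qquad \Phi[\hat x](v)=(v-y)^2\,\Phi[x]. \tag{B1}$$

Use the coordinates $X=\hat h+\operatorname{Re}\hat\xi$, $W=\operatorname{Im}\hat\xi$, and $Y=\hat h-\operatorname{Re}\hat\xi$. In these coordinates, $\langle\hat x,\hat x\rangle=XY-W^2$. Expanding, and using $L=0$ for the constant term of $W$, gives

$$X=2v^3+bv+X_0,\qquad W=v^2+\frac A2v+\frac{1-U}6,\qquad Y=\frac{1+\delta}2v+Y_0,$$

where $b=U+(\delta-1)/2$. Only $X_0$ and $Y_0$ depend on the side. By Eq. (6), their jumps satisfy

$$[Y_0]\ge0,\qquad [X_0]=-\nu[Y_0],\qquad\nu=\cos2\gamma. \tag{B2}$$

On a side occupied by a constrained arc, $X_0=Z/3-A/2$ and $Y_0=A/2$.

Suppose that a side is occupied by a bridge whose other end has azimuth $\Delta$. By Lemma 2, $0<|\Delta|<\pi$. With $\lambda=\cot(\Delta/2)$, contact and tangency at that end give

$$X=\lambda W=\lambda^2Y,\qquad 6v^2+b-\lambda(4v+A)+\tfrac12(1+\delta)\lambda^2=0. \tag{B3}$$

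The second relation states that the derivative of $X-2\lambda W+\lambda^2Y$ vanishes.

### B. Coefficient Inequalities

Consider a bridge that begins at the contact and ends at $v=v_1>y$. Choose positive constants $\ell_1,\ell_2$ so that

$$p(w):=\ell_1\hat x(v_1+\ell_2w)=p_0w^3+3p_1w^2+3p_2w+p_3$$

has $p_0=(1,1)$ and $p_3=(e^{i\Delta},1)$ in the coordinates $(\xi,h)$. Put $c=\cos(\Delta/2)\in(0,1)$ and $q=(e^{i\Delta/2},c)$. Then

$$\langle q,p_0\rangle=\langle q,p_3\rangle=0,\qquad \langle p_0,p_3\rangle=2(1-c^2),\qquad\langle q,q\rangle=-(1-c^2).$$

Tangency gives $p_1=\alpha_0p_0+\beta_0q$ and $p_2=\alpha_1p_3+\beta_1q$, and $\omega>0$ gives $\beta_0,\beta_1>0$. Thus

$$p=w^2(w+3\alpha_0)\,p_0+(3\alpha_1w+1)\,p_3+3w(\beta_0w+\beta_1)\,q, \tag{B4}$$

$$\langle p,p\rangle=(1-c^2)\,w^2\big[4(w+3\alpha_0)(3\alpha_1w+1)-9(\beta_0w+\beta_1)^2\big].$$

Let $P=\alpha_0\alpha_1$. Feasibility near both ends and the identity $L[p]=0$ give

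$$4\alpha_1\ge3\beta_0^2,\qquad4\alpha_0\ge3\beta_1^2,\qquad 2c\big(\tfrac13-P\big)=\alpha_0\beta_1+\alpha_1\beta_0. \tag{B5}$$

The first inequality is an equality when $\delta=0$.

By Eq. (B1) and $v_1>y$, all coefficients of $\Phi[p]$ are nonnegative. Its linear and constant coefficients are $18(p_1\cdot p_2-p_0\cdot p_3)$ and $18(p_2\cdot p_2-p_1\cdot p_3)$. Using Eq. (1), this yields

$$\Phi_1:=(\alpha_0+c\beta_0)(\alpha_1+c\beta_1)-1+2\sin^2\gamma\,(1-c^2)\big(1-P+\tfrac12\beta_0\beta_1\big)\ge0, \tag{B6}$$

$$\Phi_0:=(\alpha_1+c\beta_1)^2-\alpha_0-c\beta_0+2\sin^2\gamma\,(1-c^2)\big(\alpha_0+\tfrac12\beta_1^2\big)\ge0. \tag{B7}$$

### C. Proof of Statement 1

Set $s=9\beta_0\beta_1/4$ and $j=2c^2<2$. Equation (B5) and the arithmetic–geometric mean inequality give

$$\frac{s^2}9\le P<\frac13,\qquad j\ge\frac{8sP}{(1-3P)^2}\ge\frac{8s^3}{(3-s^2)^2}.$$

In particular, $0<s<1$. For $\sin^2\gamma\le21/50$, Eqs. (B5) and (B6) give

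$$150\,\Phi_1\le28s-24+24P-j\big(13-\tfrac{58}3s+87P\big).$$

The expression in parentheses is at least $\frac{10}3+\frac{29}3(1-s)^2$.

If $s\le3/4$, then $j\ge8sP$ and $P<1/3$ give

$$150\,\Phi_1\le28s-24+P\big(24-\tfrac{80}3s\big)\le\tfrac{172}9s-16<0.$$

If $s>3/4$, then $j>3/8>24/87$, so the upper bound decreases with $P$. Replacing first $P$ and then $j$ by their lower bounds gives

$$150\,\Phi_1\le-\frac{4(1-s)^2\,(162+135s-18s^2+33s^3-2s^4)}{3(3-s^2)^2}<0 .$$

Both cases contradict Eq. (B6). ∎

### D. Proof of Statement 2

Use the normal form at the common endpoint. Denote the far ends of the later and earlier bridges by $(v_1,\lambda_1)$ and $(v_2,\lambda_2)$. Then $v_1>y>v_2$ and $\lambda_1>0>\lambda_2$. The first relation in Eq. (B3) gives

$$\frac{[X_0]+\lambda_1\lambda_2[Y_0]}{v_1-v_2}=(\lambda_1+\lambda_2)\Big(v_1+v_2+\frac A2\Big)-2(v_1^2+v_1v_2+v_2^2)-b-\frac{1+\delta}2\lambda_1\lambda_2 .$$

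The average of the two tangency relations eliminates $A$ and $b$. With Eq. (B2), the result is

$$\frac{(\lambda_1\lambda_2-\nu)[Y_0]}{v_1-v_2}=\Big(v_1-v_2-\frac{\lambda_1-\lambda_2}2\Big)^2+\frac\delta4(\lambda_1-\lambda_2)^2 .$$

Since $\nu>0$, the left-hand side is nonpositive. Hence $\delta=0$ and $[Y_0]=0$, and both bridges lie on one cubic.

For that cubic, $\langle x,x\rangle$ has degree at most six and has double zeros at both far ends. At the common endpoint it has a zero of even order at least three, hence of order at least four. It therefore vanishes identically, a contradiction. ∎

### E. Proof of Statement 3

Let a bridge begin at the end of a constrained arc. Then $\delta=0$, and Eq. (B5) gives

$$c\beta_0=3\alpha_0\beta_0\big(c\alpha_1+\tfrac12\beta_1\big)+2\alpha_1^2 .$$

Substitute this into Eq. (B7), and use $\sin^2\gamma<1/2$ and $4\alpha_0\ge3\beta_1^2$. The result is

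$$0\le\Phi_0<-\big(\alpha_1-\tfrac12c\beta_1\big)^2+(\beta_1-3\alpha_0\beta_0)\big(c\alpha_1+\tfrac12\beta_1\big).$$

Consequently,

$$-\beta_1/\beta_0<-3\alpha_0<0. \tag{B8}$$

The cubic $X-2\lambda W+\lambda^2Y$ is a multiple of $\langle p_3,p\rangle$. By Eq. (B4), its simple zero is at $w=-3\alpha_0$. By the sum of its roots, this zero is at $v=\lambda-2v_1$.

Likewise, $W-\lambda Y$ is a multiple of $w(\beta_0w+\beta_1)$. Its second zero, $w=-\beta_1/\beta_0$, is at $v=(\lambda-A)/2-v_1$. With $k=A+\lambda-2v_1$, Eq. (B8) therefore gives

$$k>0,\qquad\lambda+3A>2k. \tag{B9}$$

On the bridge side, put $\zeta=Y_0-A/2$. Since $XY-W^2=2\zeta v^3+O(v^2)$, feasibility gives $\zeta\ge0$. Substituting $v_1=(A+\lambda-k)/2$ into Eq. (B3) gives

$$b=\lambda k-\tfrac32(k-A)^2,\qquad R=24\lambda\zeta+3k^2,\qquad X_0=\lambda^2\zeta+\tfrac12b(k-A)+\tfrac14(k-A)^3 .$$

By Eq. (B2), $X_0+\nu\zeta=Z/3-A/2$, where $Z$ is the limit along the constrained arc. Using Eq. (13) and $b=U-1/2$ yields

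$$\tfrac29G=X_0+\nu\zeta+\tfrac12bA+\tfrac14A^3+\tfrac1{20}AR=\Big(\lambda\big(\lambda+\tfrac65A\big)+\nu\Big)\zeta+\frac{k^2}2\big(\lambda+\tfrac95A-k\big).$$

By Eq. (B9) and $\lambda>0$,

$$\lambda+\tfrac65A=\tfrac25(\lambda+3A)+\tfrac35\lambda>0,\qquad \lambda+\tfrac95A-k=\tfrac35(\lambda+3A-2k)+\tfrac25\lambda+\tfrac15k>0 .$$

Hence $G>0$.

Every property used in this argument is preserved by the reversal $(\sigma,\theta)\mapsto(-\sigma,-\theta)$, which changes the signs of $y$, $A$, and $G$. Therefore $G<0$ where a bridge ends and a constrained arc begins. ∎

## References

[1] Cherry, G. W., "A General, Explicit, Optimizing Guidance Law for Rocket-Propelled Spaceflight," AIAA Astrodynamics Guidance and Control Conference, 1964.

[2] D'Souza, C., "An Optimal Guidance Law for Planetary Landing," AIAA Guidance, Navigation, and Control Conference, 1997.

[3] Guo, Y., Hawkins, M., and Wie, B., "Waypoint-Optimized Zero-Effort-Miss/Zero-Effort-Velocity Feedback Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 36, No. 3, 2013.

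[4] Nataf, O., and Shaferman, V., "Optimal Bounded Thrust Powered Descent with Analytical Ground-Collision Avoidance," arXiv:2606.17050, 2026.

[5] Açıkmeşe, B., and Ploen, S. R., "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, No. 5, 2007.

[6] Leparoux, C., Hérissé, B., and Jean, F., "Structure of Optimal Control for Planetary Landing with Control and State Constraints," *ESAIM: Control, Optimisation and Calculus of Variations*, Vol. 28, 2022, Art. 67.

[7] Frenkel, R., and Shaferman, V., "Optimal Powered Descent Guidance with Pyramid-Shaped Approach-Angle Constraints," arXiv:2606.17280, 2026.

[8] Bryson, A. E., Denham, W. F., and Dreyfus, S. E., "Optimal Programming Problems with Inequality Constraints I: Necessary Conditions for Extremal Solutions," *AIAA Journal*, Vol. 1, No. 11, 1963.

[9] Kamm, J., Terpin, A., and D'Andrea, R., "A Complete Analytical Characterization of Optimal Collision-Free Motion for Two Robots," arXiv:2610.41558, 2026.

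[10] Bol, G., "Invarianten linearer Differentialgleichungen," *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, Vol. 16, 1949.

[11] Coddington, E. A., and Levinson, N., *Theory of Ordinary Differential Equations*, McGraw-Hill, New York, 1955.
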